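# The Value of Redundancy: Near-Optimal Round Complexity of Distributed Non-convex Optimization over All Data Placements

Claude

*Autonomous unpublished manuscript*

## Abstract

Copying training data across workers has been proposed as a way to communicate less in non-convex training. We determine, up to logarithmic factors, how many rounds a given number of copies saves in the dimension-free first-order model. Suppose that $N$ samples with $L$-smooth losses are placed on $p$ workers, with at most $q\le N/2$ samples per worker and at most $E$ redundant copies in total. Let $T=L\Delta/\epsilon^2\ge1$, where $\Delta$ bounds the initial optimality gap. Up to a factor $O(\log p\log N)$, the worst-case number of rounds needed to find an $\epsilon$-stationary point under the best placement is
$$1+\frac{T}{\sqrt q}+\min\Big\{T,\ \frac{T^{3/2}}{\sqrt N},\ \frac{T^2}{q+E+N^{2/3}E^{1/3}}\Big\}.$$
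There are thus regimes in which a constant storage overhead saves a factor of nearly $p$ over every scheme without redundancy, and in which a small overhead pays off as its cube root. A random placement with a delayed bias correction attains the bound. The lower bound allows arbitrary messages and any finite budget of local queries. It holds even when the placement is chosen with full knowledge of the data. The hard instances have exponentially large dimension.

## 1. Introduction

Much of machine learning reduces to finding a point with $\|\nabla F(x)\|\le\epsilon$ for a non-convex empirical risk
$$F(x)=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$
Gradient descent does so in $O(T)$ steps, where $T=L\Delta/\epsilon^2$. When the samples are spread over $p$ workers, each step costs a round of communication. Workers can take several local steps per round instead, but each of them sees only part of the data.

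Haddadpour, Kamani, Mahdavi and Cadambe (2019) proposed to ease this problem with redundancy. Their algorithm, RI-SGD, gives each worker random chunks of the other workers' data before training starts. A modest overhead helped considerably in their experiments. Their error bounds, however, contain a residual term that persists unless every worker stores everything. Their work leaves open whether redundancy is *necessary* for such savings, and how many rounds a given amount of it can buy.

Answering these questions requires a lower bound for a placement that the algorithm chooses. The usual lower bounds fix the placement first and then build losses against it. A random shuffle defeats that strategy, and a designer who inspects the data might do better still. We construct one distribution of datasets that is hard for all placements at once.

The contributions are the following.

- Section 3 gives a local method that uses shuffled samples without replacement and spends its redundant copies on correcting the resulting bias. Theorem 4.1 shows that it attains the rate in the abstract for smooth per-sample losses.
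- Theorem 4.2 shows that, for $q\le N/2$ and unrestricted dimension, no first-order algorithm improves this rate by more than $O(\log p\log N)$. This covers random and data-dependent placements, as well as sampling from other workers within the same budget.
- Section 4.3 draws the consequences. For suitable $N$, $q$ and $T$, a 25% overhead gives $O(p)$ rounds, while every scheme without redundancy needs $\Omega(p^2/\log p)$. Once $T$ exceeds the total storage $N+E$, gradient descent is optimal up to logarithms.

## 2. Related work

One line of work saves rounds by assuming that the local objectives have similar Hessians (Karimireddy et al., 2020; Patel et al., 2022). Lower bounds under such assumptions let the adversary assign a function to each worker (Arjevani & Shamir, 2015; Patel et al., 2022). We assume no similarity, and the algorithm makes the assignment.

The closest model is that of Lee et al. (2017), who study strongly convex sums with extra random samples on each machine. Their lower bound concerns a restricted class of algorithms under a prescribed random allocation. We borrow their idea of letting workers take turns on fresh samples. Shamir (2016) and Cen et al. (2019) study distributed variance reduction without extra copies. Our local step builds on the recursive estimator of Nguyen et al. (2017) and the normalized steps of Fang et al. (2018).

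Our lower bound uses random rotations and hidden chains in the manner of Woodworth & Srebro (2016) and Carmon et al. (2020). Peng, Tang & Jia (2026) settled the serial complexity of individually smooth sums by spreading each hidden direction weakly over many components. The entry terms of our construction use the same balance, in which $k$ samples buy about $\sqrt k$ units of progress. That balance accounts for the term $T/\sqrt q$. The other terms require an objective that learns the placement from the iterate. The principle that an accurate estimate betrays the samples behind it comes from fingerprinting arguments (Bun et al., 2014; Steinke & Ullman, 2015). The learning rule is weighted majority (Littlestone & Warmuth, 1994).

## 3. Local descent with delayed correction

Fix integers $N,p,q,E$ with $N/p\le q\le N/2$ and $0\le E\le pq-N$. A **placement** is a family $S_1,\dots,S_p\subseteq[N]$ such that
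$$\bigcup_jS_j=[N],\qquad |S_j|\le q,\qquad \sum_j|S_j|\le N+E.\tag{2}$$
In each **round**, worker $j$ makes at most $Q$ adaptive queries $(i,x)$ with $i\in S_j$ and receives $f_i(x)$ and $\nabla f_i(x)$. The workers then exchange arbitrary messages. They share a random seed, know the placement, and output an arbitrary point after the last round. The placement may be any function of the seed and of the losses.

**Algorithm 1.** The parameters are $J$ epochs, $\tau$ local steps per epoch, $a\le\tau$ blocks per epoch, and a step length $\eta$. We require $M:=J\tau\le N$.

*Offline phase.*

1. Draw $i_1,\dots,i_M$ from $[N]$ uniformly without replacement. Cut the steps $1,\dots,M$ into $J$ epochs, and each epoch into $a$ blocks of at most $\lceil\tau/a\rceil$ consecutive steps.
2. For each block except the last of its epoch, draw an independent uniform position $s\in[M]$.
3. Assign the epochs to the workers cyclically. The worker of an epoch stores its samples $i_t$ and a copy of $i_s$ for each of its positions $s$. Store every remaining sample once, in any free slot.

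*Online phase.* Set $x_1=0$. At the first step $t$ of each epoch, the workers jointly compute $g_t=\nabla F(x_t)$. The worker of the epoch then repeats the following steps alone.

4. Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, using any fixed unit direction if $g_t=0$. Write $D_t(i)=\nabla f_i(x_{t+1})-\nabla f_i(x_t)$.
5. Set $g_{t+1}=g_t+\frac{N-t+1}{N}D_t(i_t)$.
6. If $t$ ends a block with position $s$, add $\frac MN\sum_{t'}D_{t'}(i_s)$ to $g_{t+1}$. The sum is over the steps $t'>s$ of that block.

*Output:* a uniformly random point among $x_1,\dots,x_M$.

**Remarks and comparison.** An epoch takes two rounds. Step 5 estimates the change in the gradients of the unused samples. Step 6 accounts for the used samples, which may live on other workers. Their total weight is at most $M/N$, so one copy can serve a whole block. Simulating independent sampling, as Lee et al. (2017) do, takes about $M^2/N$ copies. That approach would give $\sqrt{NE}$ in place of the larger quantity $N^{2/3}E^{1/3}$ when $E<N$.

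We also use two variants. The *single-worker variant* assigns all epochs to worker 1. The *independent variant* draws the $i_t$ with replacement and stores them as copies. It uses $g_{t+1}=g_t+D_t(i_t)$, omits step 6, and allows $M>N$.

## 4. Complexity analysis

Logarithms are to base 2, and $c,C$ denote positive universal constants. The proofs are in the appendices.

### 4.1. Assumptions

**Assumption 1 (Smoothness).** Every $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded gap).** $F(0)-\inf F\le\Delta$, and $T=L\Delta/\epsilon^2\ge1$.

Let $R_{\rm opt}$ be the least number of rounds in which some algorithm and placement rule find an $\epsilon$-stationary point with probability at least $2/3$, on every such instance in every dimension. The query budget $Q$ may be arbitrarily large but may not depend on the dimension. Define
$$W=q+E+N^{2/3}E^{1/3},\qquad R_\star=1+\frac T{\sqrt q}+\min\Big\{T,\frac{T^{3/2}}{\sqrt N},\frac{T^2}{W}\Big\},$$
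$$\Phi(R)=R+\min\big\{R\sqrt q,\ N^{1/3}R^{2/3}+\sqrt{WR}\big\}.$$
Up to constants, $R_\star$ is the least $R\ge1$ with $\Phi(R)\ge T$.

### 4.2. Main results

**Theorem 4.1.** *Under Assumptions 1 and 2, Algorithm 1, one of its two variants, or normalized gradient descent finds an $\epsilon$-stationary point with probability at least $2/3$ in $CR_\star$ rounds. The placement does not depend on the losses. In each round, a worker computes $O(q)$ gradients and broadcasts $O(1)$ vectors.*

**Theorem 4.2.** *Let $q\le N/2$, let $R,Q\ge1$, and suppose that*
$$T\ge C\big(\Phi(R\log 2p)+R\log (2p)\log N\big).\tag{3}$$
*In some finite dimension there is a distribution over instances satisfying Assumptions 1 and 2 with the following property. Every $R$-round algorithm with query budget $Q$ outputs a point with $\|\nabla F\|>\epsilon$ with probability at least $0.99$. This holds for every rule that chooses a placement (2), including rules that see all the losses.*

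**Corollary 4.3.** *For $q\le N/2$ and $T\ge1$,*
$$\frac{c\,\min\{R_\star,\ T/\log N\}}{\log 2p}\le R_{\rm opt}\le CR_\star .$$
*In particular, $R_{\rm opt}\ge cR_\star/(\log (2p)\log N)$.*

**Remark 1.** Haddadpour et al. also allow workers to sample from other shards over the network. Theorem 4.2 covers this, even when samples are fetched adaptively, provided that the sets of samples ever held or touched by the workers satisfy (2). Those sets form a data-dependent placement.

### 4.3. What redundancy buys

Take $p\ge4$, $N=p^5$, $q=2N/p$, $T=p^3$ and $E=\mu N$ with $0\le\mu\le1$. Then
$$R_\star=\Theta\big(\min\{p^2,\ p\,\mu^{-1/3}\}\big).$$
Without redundancy, every algorithm needs $\Omega(p^2/\log p)$ rounds, however it partitions the data. With $\mu=1/4$, $O(p)$ rounds suffice. Between these cases the saving grows as the cube root of the overhead.

The benefit disappears at high accuracy. Since $W\le2(N+E)$, we have $R_\star=\Theta(T)$ whenever $T\ge N+E$.

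### 4.4. Outline of the lower bound

We first design a game on a tree (Appendix B). To leave a node, the optimizer must exhibit samples from prescribed groups, and the samples it exhibits determine the next node. Samples exhibited within one round essentially come from one worker. The tree uses this information in two phases. It first forces the workers to reveal many of their samples. It then asks each worker for samples revealed by the others, which uses up the redundancy.

We then turn the tree into smooth losses (Appendices C and D). A worker can average many samples, so that each leaves only a faint trace in its iterate. A *ladder* of $O(\log N)$ variables amplifies this trace, and the ladder's gradients reveal nothing about the samples that the worker lacks.

## 5. Conclusion

For smooth non-convex sums in unrestricted dimension with $q\le N/2$, Corollary 4.3 gives the exchange rate between redundancy and rounds up to logarithms. Removing those logarithms remains open, as does the range $q>N/2$. Our instances assign variables to every node of an exponentially large tree, and we do not know whether polynomial dimension suffices.

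## A. Proofs of Theorem 4.1 and Corollary 4.3

The definitions give three facts:
$$\Phi(R_\star)\ge T;\qquad \Phi(\lambda R)\ge\sqrt\lambda\,\Phi(R)\ \text{ for }\lambda\ge1;\qquad R\ge1,\ \Phi(R)\ge T\ \Rightarrow\ R_\star\le19R.\tag{4}$$

**Lemma A.1.** *If $\tau^3J^2\le N^2a$, Algorithm 1 with $\eta=(\Delta/(LM\sqrt\tau))^{1/2}$ outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le12(L\Delta/(J\sqrt\tau))^{1/2}$. The same bound holds, without the condition, for the independent variant and for normalized gradient descent ($\tau=1$).*

*Proof.* Reveal $i_t$ after $x_{t+1}$ is computed, and reveal each position $s$ at the end of its block. The increment in step 5 has norm at most $L\eta$ and conditional mean $\frac1N\sum_{i\notin\{i_1,\dots,i_{t-1}\}}D_t(i)$. The increment in step 6 has norm at most $\nu=\frac MN\frac{2\tau}aL\eta$ and conditional mean $\frac1N\sum_{t'}\sum_{s<t'}D_{t'}(i_s)$, where $t'$ ranges over the block.

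Over a block, these means add up to the change in $\nabla F$. Thus $g_t-\nabla F(x_t)$ is a sum of martingale differences from the current epoch, plus a term of norm at most $\nu$ from the unfinished block. Hence
$$\mathbb E\|g_t-\nabla F(x_t)\|\le L\eta\sqrt\tau+(\sqrt a+1)\nu\le5L\eta\sqrt\tau .$$
For the independent variant the error is at most $L\eta\sqrt\tau$, and for $\tau=1$ it is zero. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|g_t-\nabla F(x_t)\|+L\eta^2/2 .$$
Summing yields $\mathbb E\|\nabla F(\hat x)\|\le\Delta/(\eta M)+11L\eta\sqrt\tau$. ∎

*Proof of Theorem 4.1.* Let $J=\lceil CR_\star\rceil$ and
$$\tau_*=\min\Big\{q,\ \max\Big\{\frac qJ,\ \frac EJ,\ \Big(\frac NJ\Big)^{2/3}\max\Big\{1,\frac EJ\Big\}^{1/3}\Big\}\Big\}.$$
If $\tau_*<4$, use normalized gradient descent. Otherwise set $\tau=\lfloor\tau_*/4\rfloor$, and consider which term attains the three-term maximum.

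- *First term.* Use the single-worker variant with $a=\tau$. Worker 1 holds all $M\le q$ samples used, so no copies are needed. The condition of Lemma A.1 reads $M\le N$.
- *Second term.* Use the independent variant. It stores $M\le E$ copies, at most $\max\{\tau,2M/p\}\le q$ per worker.
- *Third term.* This term is at least $\max\{1,E/J\}$, which forces it to be at most $N/J$. So $M\le N/4$. Take $a=\min\{\tau,1+\lfloor E/J\rfloor\}$. Then $\tau^3J^2\le N^2a$, and there are at most $(a-1)J\le E$ copies. A worker needs at most $\max\{2\tau,4M/p\}\le q$ slots.

The remaining samples fit because $N+E\le pq$. In every case $J\sqrt\tau\ge c\,\Phi(J)$, which is at least $36^2T$ by (4) when $C$ is large. Lemma A.1 and Markov's inequality finish the proof. ∎

*Proof of Corollary 4.3.* By Theorem 4.2, (3) fails for $R=R_{\rm opt}$. So either $T\le CR\log(2p)\log N$ or $T\le C\Phi(R\log2p)$. In the second case, (4) gives $R_\star\le CR\log 2p$. Finally, $R_\star\le3T$. ∎

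## B. A game that defeats every placement

Put $\ell=\lceil\log N\rceil+1$. A **challenge tree** has a depth $D$ and positive integers $k_t,h_t$ for $0\le t<D$. Each node $v$ at depth $t<D$ carries $k_t$ disjoint *groups* $I_{v,1},\dots,I_{v,k_t}\subseteq[N]$ of size $h_t$. It has one child for each *label*. A label is a set of at least $3k_t/4$ samples from these groups, with at most one from each group. The **cost** of the tree is
$$\Sigma=\sum_{t<D}\sigma_t,\qquad \sigma_t=\max\Big\{\ell,\frac{N}{h_t\sqrt{k_t}}\Big\}.$$
Note that $\sqrt{k_t}\le\sigma_t\le2^\ell$.

A path from the root is **passable** for a placement if it can be cut into at most $R$ segments such that, in each segment, all labels but the first lie in a single $S_j$.

**Lemma B.1.** *There is a challenge tree of cost at most $C(\Phi(R\log2p)+R\log(2p)\log N)$ in which no root-to-leaf path is passable for any placement.*

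*Proof.* Let $H=\lceil C_0R\log2p\rceil$. An *explanation* is a sequence $\xi\in\{0,\dots,p\}^{2H}$ made of at most $R$ runs of the form $(0,j,\dots,j)$. The set $\Xi$ of explanations has size at most $(2eHp/R)^R$. Choose $C_0$ so that $R+\log|\Xi|\le H/10^4$. Set
$$k''=1+\Big\lfloor\frac{2\cdot10^6E}{H}\Big\rfloor,\qquad k'=\Big\lceil\frac{160(E+q)}H+k''+\Big(\frac NH\Big)^{2/3}(k'')^{1/3}\Big\rceil,\qquad m=\frac{k'H}{320}.$$
Then $m\ge k''$, $2m\ge E+q$, and $H\sqrt{k'}\le C(H+N^{1/3}H^{2/3}+\sqrt{WH})$.

A first tree has depth $R+1$, with $k_t=2q$ and $h_t=\lfloor N/2q\rfloor$. Its labels have more than $q$ elements, so no root-to-leaf path is passable. Its cost is at most $(R+1)(\ell+3\sqrt q)$. If $k'>N/4$, then $q<2k'$ and this tree suffices. Otherwise we build a second tree of cost at most $2H(\ell+640\sqrt{k'})$ and take the cheaper of the two.

At a node reached by labels $Z_1,\dots,Z_{t-1}$, let $K_j^\xi$ be the union of the labels $Z_s$ with $\xi_s=j$, for $j\in[p]$. Let $K_0^\xi=\emptyset$. Call $\xi$ *consistent* if every $|K_j^\xi|\le q$ and its *overlap* $\sum_j|K^\xi_j|-|\bigcup_jK^\xi_j|$ is at most $E$. These quantities never decrease along a path. A passable path has an explanation with $K_j^\xi\subseteq S_j$, and this explanation is consistent by (2). It therefore suffices to leave no consistent explanation at any leaf.

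The tree has two phases of $H$ steps. At each step some explanations are *charged*. A consistent explanation charged $n$ times in the current phase has weight $2^{-n}$, and an inconsistent one has weight zero. Probabilities below refer to the normalized weights. Where all weights vanish, the groups are arbitrary.

*Phase 1.* We have $\sum_i\Pr[i\in K^\xi_{\xi_t}]\le N/2$. So at least $N/4$ samples have $\Pr[i\in K^\xi_{\xi_t}]\le2/3$. Form $k'$ groups of size $\lfloor N/4k'\rfloor$ from them. This step costs at most $\ell+8\sqrt{k'}$.

On label $Z$, charge $\xi$ if $|Z\setminus K^\xi_{\xi_t}|\ge|Z|/6$. By Markov's inequality at least $1/5$ of the weight is charged, so the total weight shrinks by a factor $0.9$ or better. An explanation that is consistent at depth $H$ has therefore been charged at least $0.15H-\log|\Xi|$ times. At least $H/10$ of these steps have $\xi_t\ne0$, and each adds at least $k'/8$ to $\sum_j|K_j^\xi|$. Writing $Y^\xi$ for $\bigcup_jK_j^\xi$ at depth $H$, we obtain
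$$|Y^\xi|\ge4m-E\ge2m+q .$$
If $m>N$, no explanation survives, and we stop at depth $H$.

*Phase 2.* For consistent $\xi$, the set $B^\xi=Y^\xi\setminus K^\xi_{\xi_t}$ has at least $2m$ elements. All these sets lie in the union of the first $H$ labels, which has at most $320m$ elements. Hence at least $m$ samples have $\Pr[i\in B^\xi]\ge1/320$. Form $k''$ groups of size $\lfloor m/k''\rfloor$ from them. This step costs at most $\ell+640N\sqrt{k''}/(k'H)\le\ell+640\sqrt{k'}$.

On label $Z$, charge $\xi$ if $|Z\cap B^\xi|\ge|Z|/640$. At least $1/640$ of the weight is charged, so the total shrinks by a factor $1-1/1280\le2^{-1/1000}$. An explanation consistent at depth $2H$ has thus been charged at least $9H/10^4$ times at steps with $\xi_t\neq0$. Each such step raises its overlap by at least $k''/1000$. The overlap then exceeds $E$, a contradiction. ∎

## C. Ladders

Write $[s]_\theta=\max\{s-\theta,0\}$, applied coordinatewise, where $\theta>0$ is fixed later.

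A ladder has an index set $I$, blocks $x_0,\dots,x_\ell\in\mathbb R^{d_0}$, and weights $b_n\ge1$ with $b_{n+1}/b_n\in[1/2,2]$. At each level $n$, take an independent uniformly random orthonormal family $o_{n,*},(o_{n,i})_{i\in I}$. Define the **tokens**
$$u_{n,i}=o_{n,i}+\rho_no_{n,*}.$$
In a *key ladder*, all $\rho_n=0$. In a *sample ladder*, $|I|\le N$, $\rho_n=2^{-n}$ for $n<\ell$, and $\rho_\ell=0$.

Let $U_n$ have columns $u_{n,i}$, and let $\mathcal C_n=\{U_n\beta:\beta\ge0\}$. Any two vectors in $\mathcal C_n$ have a nonnegative inner product. Since $\|U_n\beta\|^2=\|\beta\|^2+\rho_n^2(\sum_i\beta_i)^2$,
$$\tfrac12\|U_{n-1}\beta\|\le\|U_n\beta\|\le\|U_{n-1}\beta\|.\tag{5}$$

With $U=U_{n-1}$ and $U'=U_n$, define the **link**
$$P_n(x,x')=\max_{\beta,\beta'\ge0}\Big\{\langle x,U\beta\rangle+\tfrac1{64}\langle x',U'\beta'\rangle+\tfrac12\langle U'\beta,U'\beta'\rangle-\tfrac12\|U\beta\|^2-\tfrac12\|U'\beta'\|^2-\theta\textstyle\sum_i(\beta_i+\beta'_i)\Big\}.$$
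By (5), the objective is $\frac12$-strongly concave in $(U\beta,U'\beta')$. So $P_n$ is convex, and its gradient $(U\beta,U'\beta'/64)$, taken at the maximizer, is $2$-Lipschitz. Both $P_n$ and its gradient vanish at the origin.

Define the **wall** $w(A,x)=(\|x\|^2-A^2)^2/\|x\|^2$ for $\|x\|>|A|$, and $w=0$ otherwise. Its gradient is $C$-Lipschitz in $(A,x)$, and
$$\nabla_xw=2\big(1-A^4/\|x\|^4\big)_+x,\qquad|\partial_Aw|\le4|A|.$$
The potential of the ladder is
$$\Lambda(A;x)=6\sum_{n=0}^\ell b_nw(A,x_n)-\sum_{n=1}^\ell b_nP_n(x_{n-1},x_n).$$
We have $w\ge\|x\|^2-2A^2$ and $\langle\nabla_xw,x\rangle\ge2(\|x\|^2-A^2)$. Together with the $2$-smoothness of the links, these give
$$\min\{\Lambda,\langle\nabla_x\Lambda,x\rangle\}\ge\sum_nb_n\big(3\|x_n\|^2-12A^2\big).\tag{6}$$

The first lemma shows that, near equilibrium, a pull on the first block reaches the last block.

**Lemma C.1.** *Let $A\ge0$, and let $\pi\in\mathcal C_0$ satisfy $\|\pi\|\le2A$. Define $e_n$ by $b_n^{-1}\nabla_{x_n}\Lambda=\mathbf 1_{n=0}\,\pi+e_n$. Let $\bar e=\max_n\|e_n\|$ and $c_0=2^{-12}$.*

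*(a) $\max_n\|x_n\|\le\max\{2A,\bar e\}$.*

*(b) If $A\ge100\theta\sqrt{|I|}$, $\bar e\le c_0A$, $\pi\ne0$ and $\|e_0\|\le\|\pi\|/4$, then $\|[U_\ell^\top x_\ell]_\theta\|\ge A/4$.*

*Proof.* The definition of $e_n$ reads $\lambda_nx_n=\zeta_n+e_n$, where $\lambda_n=12(1-A^4/\|x_n\|^4)_+$ and
$$\zeta_n=\mathbf 1_{n=0}\,\pi+\nabla_2P_n+\tfrac{b_{n+1}}{b_n}\nabla_1P_{n+1},\qquad P_0=P_{\ell+1}=0.$$
All three terms lie in $\mathcal C_n$, so $\|\zeta_n\|$ is at least the norm of each.

(a) Suppose the largest block has norm $X>2A$. At that block, $11.25X\le6\sqrt2X+2A+\bar e$. Hence $X\le\bar e$.

(b) We show by induction that $\zeta_n\ne0$ and $\|e_n\|\le\|\zeta_n\|/4$. This holds for $n=0$. Suppose it holds for $n$. Then $\lambda_n>0$, so $\|x_n\|>A$. The unit vector $\zeta_n/\|\zeta_n\|=U_n\gamma$ satisfies
$$\langle x_n,U_n\gamma\rangle\ge\tfrac35\|x_n\|\ge A/2,\qquad\gamma\ge0,\qquad\theta\|\gamma\|_1\le A/100.\tag{7}$$
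For $n<\ell$, let $(\beta,\beta')$ be the maximizer in $P_{n+1}$. Optimality in the direction $(\gamma,0)$ gives $\|U_n\beta\|\ge0.49A$. Next use optimality in the direction $(0,\beta/\|U_{n+1}\beta\|)$, together with (5) and the bound $\|x_{n+1}\|\le2A$ from (a). This gives
$$\|U_{n+1}\beta'\|\ge\frac{0.49A}4-\frac A{32}-\frac A{100}\ge\frac A{16}.$$
So $\|\zeta_{n+1}\|\ge A/1024=4c_0A$, completing the induction. At $n=\ell$ we have $\|\gamma\|=1$, and (7) gives the claim. ∎

The second lemma shows that a ladder does not disclose unknown tokens.

**Lemma C.2.** *Let $K\subseteq I$, and let $\Pi_n$ be the orthogonal projection onto the span of $\{u_{n,i}:i\in K\}$. Suppose that*
$$|\langle x_n,u_{n,i}-\Pi_nu_{n,i}\rangle|\le\theta/(2N)\qquad\text{for all }n\text{ and all }i\notin K.\tag{8}$$
*Then the maximizer in every link is supported on $K$, and $[\langle u_{\ell,i},x_\ell\rangle]_\theta=0$ for $i\notin K$.*

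*Proof.* For $i\notin K$ we have $\Pi_nu_{n,i}=\kappa_n\sum_{i'\in K}u_{n,i'}$, where $\kappa_n=\rho_n^2/(1+\rho_n^2|K|)$. The $\kappa_n$ are nonincreasing, and $1-\kappa_n|K|\ge1/(2N)$. The last claim follows from $\kappa_\ell=0$.

Maximize the objective of $P_n$ over pairs supported on $K$. At that point, the partial derivatives of the objective in $\beta_i$ and $\beta_i'$ are
$$d_i=\langle x-U\beta,u_{n-1,i}\rangle+\tfrac12\langle U'\beta',u_{n,i}\rangle-\theta,$$
$$d_i'=\langle\tfrac1{64}x'+\tfrac12U'\beta-U'\beta',u_{n,i}\rangle-\theta .$$
They are nonpositive on $K$. For $i\notin K$, replace each token by its projection. Using (8), $\kappa_n\le\kappa_{n-1}$ and $\langle U'\beta',u_{n,i'}\rangle\ge0$, we get
$$d_i\le\kappa_{n-1}\sum_{i'\in K}(d_{i'}+\theta)+\frac\theta{2N}-\theta\le0 .$$
The same computation with $\kappa_n$ gives $d'_i\le0$. The restricted maximizer therefore satisfies the optimality conditions of the full problem. ∎

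## D. Proof of Theorem 4.2

### D.1. Construction

Take the tree of Lemma B.1. Let $V$ be its node set and $V_t$ its nodes at depth $t$. Set $\sigma_D=\ell$ and $\theta=1/(800\sqrt{N|V|})$. For a node in $V_t$, we abbreviate $k_t,h_t,\sigma_t$ to $k,h,\sigma$.

**Keys.** Each depth $1\le t\le D$ has a key ladder $\Lambda^t$ with index set $V_t$, blocks $y^t_n$, tokens $u^t_{n,v}$, and weights $b_n=\max\{1,\sigma_t2^{n-\ell}\}$. The *amplitude* of $v\in V_t$ is $A_v=[\langle u^t_{\ell,v},y^t_\ell\rangle]_\theta$. The root has amplitude $1$.

**Samples.** Each group $g$ of each internal node $v$ has a sample ladder $\Lambda^{v,g}$ with index set $I_{v,g}$, blocks $x_n^{v,g}$, tokens $u^{v,g}_{n,i}$, and weights $b_n=\max\{1,\sigma2^{-n},\sigma2^{n-\ell}\}$.

All ladders are independent, and each has $\sum_nb_n\le6\sigma$.

We connect the ladders through $\psi(B,s)=B^2s/\sqrt{B^2+s^2}$, with $\psi(0,0)=0$. This function is even in $B$, homogeneous of degree two, and smooth away from the origin. So its gradient is $C$-Lipschitz. Moreover,
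$$|\psi|\le|B|\min\{|B|,|s|\},\qquad|\partial_B\psi|\le2\min\{|B|,|s|\},\qquad\partial_s\psi=\frac{B^4}{(B^2+s^2)^{3/2}}\in[0,|B|].\tag{9}$$

**Entry.** For $i\in I_{v,g}$, let $G_{v,i}=k^{-1/2}\psi(\sqrt kA_v,\langle u^{v,g}_{0,i},x_0^{v,g}\rangle)$. If $i$ is in no group of $v$, let $G_{v,i}=0$.

**Exit.** Let $a^g=[(U_\ell^{v,g})^\top x_\ell^{v,g}]_\theta$ and $\omega_g=(A_v,16a^g)$. The coordinates of $\omega_g$ are indexed by a blank symbol and the elements of $I_{v,g}$. Put
$$B=A_v\bigotimes_{g=1}^k\frac{\omega_g}{\|\omega_g\|},$$
with $B=0$ if $A_v=0$. The label of a child $v'$ picks a sample or a blank in every group, so it indexes a coordinate $B_{v'}$. Define
$$X_v=\sum_{v'\text{ child of }v}\psi(B_{v'},s_{v'}),\qquad s_{v'}=\langle u_{0,v'}^{t+1},y_0^{t+1}\rangle .$$

**Losses.** For small universal constants $\delta_1\ge\delta_2>0$, let
$$f_i^0=\sum_{t=1}^D\Lambda^t(1;y^t)+\sum_{v\text{ internal}}\Big[\frac{\delta_1}k\sum_g\Lambda^{v,g}(A_v;x^{v,g})-\delta_1\frac{\sigma N}{kh}G_{v,i}-\delta_2X_v\Big].\tag{10}$$
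Let $F^0$ be the average of the $f_i^0$ over $i$, and let $F_v$ be the average of the bracket for $v$. The optimization variable $z$ consists of the rescaled blocks
$$\hat y_n=b_ny_n,\qquad\hat x_n=b_nx_n/\sqrt k .$$
Constants $C$ in this appendix do not depend on $\delta_1$ or $\delta_2$.

### D.2. Smoothness

**Lemma D.1.** *Each $f_i^0$ has a $C$-Lipschitz gradient in $z$. Also, $\|\nabla_aX_v\|\le32A_v$, and*
$$|\partial_{A_v}F_v|\le C\delta_1\sigma\big(A_v+\operatorname{avg}_g\|x_0^{v,g}\|\big).\tag{11}$$

*Proof.* Dots denote derivatives along a line. Say that a $C^1$ function has *curvature* at most $\mathcal Q$ if its derivative along that line is $\mathcal Q$-Lipschitz. It suffices to bound the curvature of $f_i^0$ by $C\|\dot z\|^2$.

First treat $A=A_v$ and the coordinates of $a$ as free real variables. Every term of (10) is even in each of them, so the corresponding partial derivative vanishes at zero. Composing with $[\cdot]_\theta$ thus preserves continuous differentiability. It turns a line into a piecewise linear path on which no coordinate moves faster. The bounds below therefore survive this composition.

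For the exit term, let $\Gamma^2=\sum_g\|\dot\omega_g\|^2=k\dot A^2+256\|\dot a\|^2$, and suppose $A\ne0$. The first derivative of $\omega_g/\|\omega_g\|$ is orthogonal to $\omega_g$ and has norm at most $\|\dot\omega_g\|/|A|$. The second derivative has norm at most $3\|\dot\omega_g\|^2/A^2$. In the tensor product, terms with first derivatives in different sets of factors are orthogonal. So the first two derivatives of the product have norms at most $\Gamma/|A|$ and $5\Gamma^2/A^2$. It follows that
$$\|\dot B\|\le|\dot A|+\Gamma,\qquad\|\ddot B\|\le7\Gamma^2/|A| .$$
By (9), the gradient of $X_v$ in $B$ has norm at most $2|A|$. Hence $\|\nabla_aX_v\|\le32|A|$ and $|\partial_AX_v|\le4\sqrt k|A|$, and the curvature of $X_v$ is at most $C(\Gamma^2+\|\dot s\|^2)$. The value and gradient tend to zero as $A\to0$, so these bounds extend across $A=0$.

A ladder has curvature at most $C\sum_nb_n(\dot A^2+\|\dot x_n\|^2)$. The entry term in (10) has curvature at most
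$$C\frac{\sigma N}{k^{3/2}h}\big(k\dot A^2+\|\dot x_0\|^2\big)\le C\big(\sigma^2\dot A^2+\|\dot{\hat x}_0\|^2\big),$$
because $\sigma\ge N/(h\sqrt k)$. Since $\sigma\ge\sqrt k$, the bracket for $v$ has curvature at most
$$C\Big(\sigma^2\dot A_v^2+\sum_{g,n}\|\dot{\hat x}^{v,g}_n\|^2+\sum_{v'}\dot s_{v'}^2\Big).$$
The key tokens of each level are orthonormal. These bounds and those of the key ladders therefore sum to at most $C\|\dot z\|^2$.

Finally, (11) follows from $|\partial_Aw|\le4A$, from (9), and from $|\partial_AX_v|\le4\sqrt kA$. ∎

### D.3. Stationary points reach the leaves

Let $\alpha_t^2=\sum_{v\in V_t}A_v^2$.

**Lemma D.2.** *For suitable universal $\delta_1,\delta_2,\epsilon_0>0$, every $z$ with $\|\nabla F^0(z)\|\le\epsilon_0$ has $\alpha_D\ge1/4$.*

*Proof.* For the sample ladder $(v,g)$, let $\pi_{v,g}$ be the gradient in $x_0^{v,g}$ of $\frac1h\sum_{i\in I_{v,g}}G_{v,i}$. By (9), it lies in $\mathcal C_0$ and has norm at most $\sqrt2A_v$. The corresponding errors in Lemma C.1 satisfy
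$$\frac{e_n}{\sqrt k}=\frac1{\delta_1}\nabla_{\hat x_n}F^0+\mathbf 1_{n=\ell}\frac{\delta_2\sqrt k}{\delta_1\sigma}\nabla_{x_\ell}X_v .$$
Hence, by Lemma D.1,
$$\Big(\sum_{v\in V_t}\operatorname{avg}_g\bar e_{v,g}^{\,2}\Big)^{1/2}\le\frac{\epsilon_0+32\delta_2\alpha_t}{\delta_1}.\tag{12}$$

For the key ladder at depth $t$, take
$$\pi_t=\delta_2\sum_{v'\in V_t}\partial_s\psi(B_{v'},s_{v'})\,u^t_{0,v'}.$$
It lies in $\mathcal C_0$ and has norm at most $\delta_2\alpha_{t-1}$. The errors are $e_n=\nabla_{\hat y_n}F^0$, except that $e_\ell$ also contains $-\sigma^{-1}\sum_{v\in V_t}\nabla_{y_\ell}F_v$ when $t<D$. Combining (11), Lemma C.1(a) for the sample ladders, and (12) gives
$$\|e_0\|\le\epsilon_0,\qquad\bar e\le C_1(\epsilon_0+\delta_1\alpha_t)\tag{13}$$
for a universal $C_1$.

Choose $\delta_1$, then $\delta_2$, then $\epsilon_0$ so small that
$$C_1(\epsilon_0+2\delta_1)\le c_0,\qquad\epsilon_0+64\delta_2\le c_0\delta_1/32,\qquad\epsilon_0\le10^{-7}\delta_2 .$$
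We prove $1/4\le\alpha_t\le2$ by induction, starting from $\alpha_0=1$. Assume it for some $t<D$.

*Most of the amplitude exits.* Call a group of $v\in V_t$ good if $\bar e_{v,g}\le c_0A_v$. Call $v$ good if $A_v\ge100\theta\sqrt N$ and at least $15k/16$ of its groups are good. By the choice of $\theta$, the nodes that fail the first condition contribute at most $1/64$ to $\alpha_t^2$. By (12), so do the nodes that fail the second. The good nodes therefore contribute at least $1/32$.

In a good group of a good node, Lemma C.1(a) gives $\|x_0\|\le2A_v$. By (9), $\pi_{v,g}$ is then an average of tokens with coefficients at least $A_v/27$. Its component along $o_{0,*}$ shows that $\|\pi_{v,g}\|\ge A_v/27$. Lemma C.1(b) now gives $\|a^g\|\ge A_v/4$.

The squared coordinates of $B/A_v$ form a product distribution, under which a good group is blank with probability at most $1/17$. At a good node, the expected number of blanks is thus at most $k/8$. So there are at most $k/4$ blanks with probability at least $1/2$. Therefore
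$$\sum_{v'\in V_{t+1}}B_{v'}^2\ge1/64 .$$

*The next key ladder restores it.* Let $Y$ be the largest block norm of the key ladder at depth $t+1$. Since $\alpha_{t+1}\le Y$, Lemma C.1(a) and (13) give $Y\le\max\{2,C_1(\epsilon_0+\delta_1Y)\}$. So $Y\le2$, $\alpha_{t+1}\le2$, and $\bar e\le c_0$.

In particular, $\sum s_{v'}^2\le4$. The children with $|s_{v'}|>32B_{v'}$ thus contribute at most $1/256$ to $\sum B_{v'}^2$. The others have $\partial_s\psi\ge B_{v'}/1025^{3/2}$. Hence $\|\pi_{t+1}\|\ge10^{-6}\delta_2\ge4\|e_0\|$, and Lemma C.1(b) gives $\alpha_{t+1}\ge1/4$. ∎

### D.4. The optimality gap and large queries

**Lemma D.3.** *If $\delta_1$ is small enough, then $F^0(z)$ and $\langle\nabla F^0(z),z\rangle$ are both at least $\delta_12^{-\ell}\|z\|^2-C\Sigma$.*

*Proof.* Let $\nu_v=\operatorname{avg}_g\sum_nb_n\|x^{v,g}_n\|^2$, and recall that $b_0=b_\ell=\sigma\ge\sqrt k$ in sample ladders. Consider the value of $F_v$ and its radial derivative in the blocks $x^{v,g}$. In both quantities:

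- the ladders contribute at least $\delta_1(3\nu_v-72\sigma A_v^2)$, by (6);
- the entry contributes at least $-\sqrt2\delta_1\sigma A_v\operatorname{avg}_g\|x_0\|$, by (9);
- the exit contributes at least $-\delta_2A_v^2-32\delta_2A_v(\sum_g\|x_\ell\|^2)^{1/2}$, by (9) and Lemma D.1.

By Young's inequality, both quantities are at least $2\delta_1\nu_v-C\delta_1\sigma A_v^2$.

The radial derivative has two further parts. By (11), the part through $A_v$ is at least $-\delta_1\nu_v-C\delta_1\sigma\langle u^t_{\ell,v},y^t_\ell\rangle^2$. The part through $y_0^{t+1}$, summed over $V_t$, is at least $-\delta_2(\alpha_t^2+\|y_0^{t+1}\|^2)$.

Sum over the nodes and apply (6) to the key ladders. For small $\delta_1$, their terms $3b_n\|y_n\|^2$ absorb the negative terms from all nodes below the root. What remains is at least $\sum_{t,n}b_n\|y_n^t\|^2+\delta_1\sum_v\nu_v-C\Sigma$. The claim follows since $b_n\le2^\ell$. ∎

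We have $f_i^0(0)=0$ and $\|\nabla f^0_i(0)\|\le2N$, since only the entry term of the root has a nonzero gradient there. Choose $r_0\ge2N$ such that the bound in Lemma D.3 is at least $\|z\|$ whenever $\|z\|\ge r_0/4$. This radius depends on neither $d_0$ nor the tokens.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Set
$$f_i(z)=\chi(\|z\|/r_0)f_i^0(z)+C_2(\|z\|-r_0/4)_+^2 .$$
On the ball of radius $r_0$ we have $|f_i^0|\le Cr_0^2$ and $\|\nabla f_i^0\|\le Cr_0$. So the first term has a $C$-Lipschitz gradient of norm at most $Cr_0$.

For a large universal $C_2$, the derivative of $F$ in the direction $z/\|z\|$ is then at least $1$ whenever $\|z\|\ge r_0/2$. Lemma D.3 gives the same bound for $r_0/4\le\|z\|\le r_0/2$. We have established three properties:

1. Each $f_i$ is $L_0$-smooth, for a universal $L_0$.
2. $F(0)-\inf F\le C\Sigma$.
3. If $\|\nabla F(z)\|\le\epsilon_0$, then $\|z\|<r_0/4$ and some leaf has positive amplitude.

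### D.5. What the workers can learn

Fix a placement and a seed. Let $\mathcal V_0=\emptyset$. Let $\mathcal V_{r,j}$ be the smallest set of nodes that

- contains the root, $\mathcal V_{r-1}$, and all children of nodes in $\mathcal V_{r-1}$, and
- is closed under passing to a child whose label lies in $S_j$.

Put $\mathcal V_r=\bigcup_j\mathcal V_{r,j}$. Each round adds at most one segment to a path, so every node of $\mathcal V_R$ is reached by a passable path. By Lemma B.1, $\mathcal V_R$ contains no leaf.

In round $r$, declare the following tokens *known* to worker $j$, at all levels:

- the key tokens of the nodes in $\mathcal V_{r,j}$;
- all sample tokens of the nodes in $\mathcal V_{r-1}$;
- the sample tokens with index in $S_j$ of the nodes in $\mathcal V_{r,j}$.

These index sets are deterministic.

Consider a simulated run in which worker $j$ is answered from a *reduced* loss. In the reduced loss, every link is maximized over known indices only, and every other inner product with an unknown token is replaced by zero. Each worker in round $r$ knows all tokens known to anyone in earlier rounds. So each simulated query is a function of the tokens known to the worker making it.

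Suppose that a query $(i,z)$ satisfies (8) in every ladder, with $K$ the set of known indices. We claim that the true and reduced answers agree. By Lemma C.2, the links have the same values and gradients. The same lemma shows that the amplitudes of unknown nodes and the unknown coordinates of each $a^g$ vanish. By evenness, so do the partial derivatives in those variables.

It remains to check the entry and exit terms. At an unknown node they vanish together with their gradients. At a known node, the entry term involves only a known token, since $i\in S_j$. If a child $v'$ of a known node is unknown, its label contains an unknown index. Then $B_{v'}=0$, and $\psi(B_{v'},s_{v'})$ vanishes with its gradient whatever $s_{v'}$ is. This proves the claim. The answers also agree whenever $\|z\|\ge r_0$.

Now let $z$ be a simulated query with $\|z\|<r_0$. Its unscaled blocks have norm at most $\sqrt Nr_0$. Condition on the known tokens. Each residual in (8) has norm at most $\sqrt2$. By rotation invariance, its direction is uniform in a subspace of dimension at least $d_0-N-|V|$. By concentration on the sphere, each inequality in (8) fails with probability at most
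$$2\exp\Big(-\frac{c\,(d_0-N-|V|)\,\theta^2}{N^3r_0^2}\Big).\tag{14}$$
The simulated output depends only on tokens of nodes in $\mathcal V_R$. So (14) also bounds the probability that it has norm below $r_0$ and gives a specified leaf positive amplitude.

The number of these events does not depend on $d_0$. Choose $d_0$ so that their total probability is at most $2^{-Np}/100$. Outside them, the real run equals the simulated run, by induction over the queries. By property 3, its output has $\|\nabla F\|>\epsilon_0$.

There are at most $2^{Np}$ placements. So for each seed, with probability at least $0.99$ over the tokens, the algorithm fails under *all* placements simultaneously. In particular, it fails under a placement chosen from the losses.

### D.6. Scaling

Let $\lambda=L_0\epsilon/(L\epsilon_0)$ and $\tilde f_i(x)=(L\lambda^2/L_0)f_i(x/\lambda)$. These losses are $L$-smooth. A point $x$ is $\epsilon$-stationary for their average exactly when $x/\lambda$ is $\epsilon_0$-stationary for $F$. Their optimality gap is at most
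$$\frac{CL_0}{\epsilon_0^2}\cdot\frac{\Sigma\,\epsilon^2}{L}.$$
By Lemma B.1 and (3), this is at most $\Delta$ when the constant in (3) is large enough. This proves Theorem 4.2. ∎
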